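# Global and Pairwise Maximum Likelihood for Multi-Class Logistic Regression with Rare Classes of Arbitrary Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-class logistic regression with arbitrarily many classes of arbitrary sizes. For one major class and a fixed number of comparable rare classes, Li, Huang and Wang (2025) proved that the global maximum likelihood estimator has asymptotically independent normal blocks, and that pairwise estimation is equally efficient. They left open the case of rare classes of different orders. We show that the answer is governed by a threshold. Let $N$ be the sample size, $n_k$ the size of the class of interest, and $K_*$ the order of the number of observed classes. For bounded features, their theorem for the global estimator holds whenever $K_*\sqrt{n_k}/N\to0$, even if other classes are empty and no class dominates. This condition is sharp. Unbounded features cost at most an arbitrarily small power of $N/K_*$. Beyond the threshold the global estimator can converge at a merely logarithmic rate, while the pairwise estimator remains efficient. We also determine the exact worst-case efficiency of the pairwise estimator for every number of classes and every level of imbalance.

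## 1. Introduction

This paper concerns multi-class logistic regression when the rare classes are numerous and unequal. Consider, for instance, an object recognition task. Most image patches show background, a few kinds of object occur thousands of times, and many others occur once or not at all. One may fit all classes jointly, which gives the global maximum likelihood estimator (GMLE). Alternatively, one may fit each class against the background, which gives the pairwise maximum likelihood estimator (PMLE). The second method is much cheaper. The question is how the two compare statistically.

Pairwise fitting goes back to Begg and Gray (1984), who found its efficiency to be generally high in numerical examples. It has recently been used for distributed computation by Wu et al. (2025) and Fan et al. (2024). Wang (2020) developed the asymptotic theory of two-class logistic regression with rare events. The closest work to ours is Li, Huang and Wang (2025), henceforth LHW. Their Theorem 2.1 gives the block-diagonal limit of the GMLE. Their Theorems 2.2 and 2.3 give the same limit, class by class, for the PMLE and its subsampled version (SPMLE). These theorems require a fixed number of rare classes, comparable rare class sizes, and a major class whose probability tends to one. LHW describe extensions to a growing number of classes and to several major classes without proof, and they pose unequal orders as an open problem.

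General high-dimensional theory does not answer this question. The results of Portnoy (1988) and Lin et al. (2024) for plug-in estimators require the squared parameter dimension to be small relative to $N$. Tan and Bellec (2023) treat a different regime, with many features and a fixed number of classes. In our setting the number of classes may exceed $N$, and most coefficients may be impossible to estimate.

We first expand the GMLE of one class, allowing the other classes to have any sizes. The remainder is essentially of order $K_*/N$. We then identify a bias of exactly this order, an instance of the incidental parameter phenomenon of Neyman and Scott (1948). Hence the main theorem of LHW extends up to a sharp threshold and fails in general beyond it. The PMLE and SPMLE are not subject to this threshold.

We next ask what pairwise fitting loses when the classes are only moderately rare, and we find the exact worst-case loss. For example, suppose the reference class has conditional probability at least one half. Then the PMLE has efficiency at least $3/4$ for every linear combination of the coefficients, and at least $8/9$ within a single class. Neither constant can be improved. To our knowledge, no sharp bound of this kind was known.

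Section 2 presents the model and the three theorems. Section 3 gives examples, including those that prove sharpness of the threshold. Section 4 concludes, and the proofs are collected in Appendix A.

## 2. The Asymptotic Theory

### 2.1. Model Setup and Class Sizes

Let $(Y_i,X_i)$, $1\le i\le N$, be independent copies of $(Y,X)\in\{0,\dots,K\}\times\mathbb R^p$. Write $Z=(1,X^\top)^\top$ and $a_{ik}=I(Y_i=k)$. The model is
$$P(Y=k\mid X)=w_k(Z)=\frac{\exp(Z^\top\theta_k)}{\sum_{l=0}^K\exp(Z^\top\theta_l)},\qquad \theta_k=(\alpha_k,\beta_k^\top)^\top,\quad\theta_0=0 .$$
Let $\Theta$ stack $\theta_1,\dots,\theta_K$, and let $\mathcal L$ be the log-likelihood. The quantities $K$ and $\Theta$, and the index $k\ge1$ of the class of interest, may all depend on $N$. We write $|\cdot|$ for Euclidean and operator norms. Our regularity condition is the following.

**(C)** The dimension $p$ and the law of $X$ are fixed, $E(ZZ^\top)$ is nonsingular, and $Ee^{t|X|}<\infty$ for all $t$. Moreover, $\max_l|\beta_l|\le B$ for a constant $B$.

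This covers the sub-Gaussian features and fixed slopes of LHW. For $0\le l\le K$, define
$$\pi_l=\frac{e^{\alpha_l}}{\sum_{j=0}^Ke^{\alpha_j}},\qquad n_l=N\pi_l,\qquad g_l=\frac{w_l}{\pi_l},\qquad \Sigma_l=E(g_lZZ^\top),$$
$$\xi_l=\frac1{n_l}\sum_{i=1}^N\{a_{il}-w_l(Z_i)\}Z_i .$$
Under (C), the expected size of class $l$ is of order $n_l$, and the eigenvalues of $\Sigma_l$ are bounded away from zero and infinity. We also set
$$K_*=\sum_{l=0}^K\min(1,n_l),\qquad \varepsilon=\sum_{l=1}^Ke^{\alpha_l}.$$
Thus $K_*\le K+1$ has the order of the expected number of observed classes, and $\varepsilon\to0$ means that class $0$ dominates.

We call class $k$ *rare* if $\alpha_k\to-\infty$ and $n_k\to\infty$. Then $n_k/n_0\to0$. The Fisher information for $\theta_k$, with all other coefficients known, is $NE\{w_k(1-w_k)ZZ^\top\}=n_k\{\Sigma_k+o(1)\}$. Accordingly, we call an estimator $\tilde\theta_k$ for a rare class *efficient* if
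$$\tilde\theta_k-\theta_k=\Sigma_k^{-1}\xi_k+o_p(n_k^{-1/2}).\tag{1}$$
For any fixed number of distinct rare classes, (1) implies that the vectors $(n_k\Sigma_k)^{1/2}(\tilde\theta_k-\theta_k)$ converge jointly to independent standard normal vectors; see Appendix A.1. In the setting of LHW, $n_k\Sigma_k$ is asymptotic to their $Ne^{\alpha_N}\Sigma_k^*$, so this is their conclusion.

### 2.2. The Global Maximum Likelihood Estimation

When some classes are empty or tiny, $\mathcal L$ may have no maximizer. We therefore let the GMLE be any measurable $\hat\Theta$ satisfying
$$\sum_{l=1}^K\big|\partial\mathcal L(\hat\Theta)/\partial\theta_l\big|\le1.\tag{2}$$
A maximizer qualifies whenever it exists. Points satisfying (2) always exist: $\mathcal L$ is bounded above and has a Lipschitz gradient, so its gradient tends to zero along every maximizing sequence.

Some refinements use the minimum size condition

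**(M)** $\min_{0\le l\le K}n_l/\log(K+1)\to\infty$.

**Theorem 2.1.** *Assume (C), $K_*/N\to0$ and $\min(n_0,n_k)\to\infty$.*

*(a) For every fixed $\eta\in(0,1)$,*
$$\hat\theta_k-\theta_k=\Sigma_k^{-1}\xi_k+O_p\big\{n_k^{-1}+n_0^{-1/2}+(K_*/N)^{1-\eta}\big\}.$$
*One may take $\eta=0$ if $X$ is bounded or if (M) holds. In particular, the GMLE of a rare class $k$ is efficient whenever $\sqrt{n_k}\,(K_*/N)^{1-\eta}\to0$.*

*(b) If in addition (M) holds and $\varepsilon\to0$, then*
$$\hat\theta_k-\theta_k=\Sigma_k^{-1}\xi_k+b_k+o_p\big(n_k^{-1/2}+K/N\big),$$
*where*
$$b_k=\frac1{2N}\Sigma_k^{-1}\sum_{l=1}^KE\{g_kg_lv_l(Z)Z\},\qquad v_l(z)=z^\top\Sigma_l^{-1}z-z^\top\Sigma_l^{-1}E\{g_l(Z^\top\Sigma_l^{-1}Z)Z\}.$$

Appendix A.2 contains the proof. For fixed $K$, part (a) gives Theorem 2.1 of LHW with no comparability among the rare classes. For growing $K$, it allows any number of empty classes, and the sizes of the other classes enter only through $K_*$.

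Part (b) explains the term $K_*/N$. Every additional class contributes a bias of order $1/N$, however small that class is. These contributions can accumulate and exceed the standard error $n_k^{-1/2}$. Section 3.1 shows that they do, so the condition $K_*\sqrt{n_k}/N\to0$ cannot be relaxed.

### 2.3. The Pairwise and Subsample-Based Estimation

Let $\delta_i$ be Bernoulli variables with mean $\tau=\tau_N\in(0,1]$, independent of each other and of the data. The SPMLE of class $k$ maximizes
$$\sum_{i=1}^N\Big[a_{ik}Z_i^\top\theta-(a_{ik}+a_{i0}\delta_i)\log\{\tau+\exp(Z_i^\top\theta)\}\Big]\tag{3}$$
over $\theta$. The choice $\tau=1$ gives the PMLE.

**Theorem 2.2.** *Assume (C), $n_k\to\infty$ and $e^{\alpha_k}/\tau\to0$. Then the maximizer of (3) exists with probability tending to one, and it is efficient in the sense of (1).*

The proof is in Appendix A.3. No condition is placed on $K$, $K_*$ or $\varepsilon$. Below the threshold of Theorem 2.1, the three estimators are therefore asymptotically equivalent. Above it, the PMLE and SPMLE still attain the information bound that would apply if all other coefficients were known, whereas the GMLE need not.

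### 2.4. The Exact Efficiency of Pairwise Estimation

We now drop the requirement that any class probability vanish. Put $q_k=w_k/(w_0+w_k)$ and $w=(w_1,\dots,w_K)^\top$. Define the $K\times K$ matrices
$$\mathcal I(z)=\operatorname{diag}(w)-ww^\top,\qquad H(z)=\operatorname{diag}(w_0q_k),$$
and let $V(z)$ have diagonal entries $w_0q_k$ and off-diagonal entries $w_0q_kq_l$. Set $\mathcal I=E\{\mathcal I(Z)\otimes ZZ^\top\}$, and define $H$ and $V$ in the same way.

Here $\mathcal I$ is the Fisher information, while $H$ and $V$ are the expected negative derivative and the covariance of the stacked pairwise scores. For a fixed model, the asymptotic covariance matrices of the GMLE and PMLE are therefore
$$V_{\rm G}=\mathcal I^{-1},\qquad V_{\rm P}=H^{-1}VH^{-1}.$$

For $s>0$, let $\mathcal M(K,s)$ consist of all models, in any dimension $p$, such that $E(ZZ^\top)$ is finite and nonsingular and
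$$P(Y\ne0\mid X)\le s\,P(Y=0\mid X)\quad\text{almost surely}.$$

**Theorem 2.3.** *Let $K\ge2$ and $s>0$.*

*(a) With $\kappa=(1+s)(1+s/2)/(1+s/K)$,*
$$\sup_{\mathcal M(K,s)}\ \sup_{c\ne0}\ \frac{c^\top V_{\rm P}c}{c^\top V_{\rm G}c}=\frac{(1+\kappa)^2}{4\kappa}.$$

*(b) If $c$ is restricted to involve the coefficients of a single class, the supremum equals $1+s^2/\{4(1+s)\}$.*

*(c) Under (C) and $\varepsilon\le1$, we have $V_{\rm P}\preceq(1+C\varepsilon^2)V_{\rm G}$, where $C$ depends only on $B$ and the law of $X$.*

We prove this in Appendix A.4. The upper bound in (a) uses the Kantorovich inequality, long employed to study the efficiency of least squares (Watson, 1955; Marshall and Olkin, 1990). What is specific to the present problem is the value of $\kappa$ and the construction of logistic models that approach the bound.

As $s\to0$, the constant in (a) is $1+(3/2-1/K)^2s^2/4+O(s^3)$. The loss from pairwise fitting is thus quadratic in the rarity, uniformly in $K$ and $p$. Part (c) gives a quadratic bound for unbounded features as well.

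### 2.5. Some Extensions

CASE 1. Suppose $K\to\infty$ and the classes $1,\dots,K$ are rare and of comparable sizes. Then $K_*/N=O(1/n_k)$, so Theorem 2.1(a) with $\eta<1/2$ shows that the GMLE is efficient. Together with Theorem 2.2, this proves the first extension described in Section 2.6 of LHW, for any fixed number of coefficient blocks. With the normalization $n_k\Sigma_k$, their requirement $\varepsilon\to0$ is unnecessary.

CASE 2. Suppose $K$ is fixed and several classes, including class $0$, have sizes of order $N$. The GMLE and PMLE remain efficient for every rare class. Theorem 2.1(a) also gives the rate $N^{-1/2}$ for the GMLE of each major class.

## 3. Illustrative Examples

### 3.1. Sharpness of the Threshold

Assume the conditions of Theorem 2.1(b), with $K\to\infty$. Let $X\sim N(0,I_p)$, let $\beta_1=\beta\neq0$ be fixed, and let $\beta_l=0$ for $l\ge2$.

In the formula for $b_1$, each $g_l$ may be replaced by $e^{\beta_l^\top x}$ at a total cost $O(\varepsilon K/N)$. After this replacement, $v_l(z)=|x|^2-p$ for $l\ge2$, and
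$$E\{e^{\beta^\top X}(|X|^2-p)Z\}=e^{|\beta|^2/2}\begin{pmatrix}|\beta|^2\\(|\beta|^2+2)\beta\end{pmatrix},\qquad \Sigma_1=e^{|\beta|^2/2}\begin{pmatrix}1&\beta^\top\\\beta&I_p+\beta\beta^\top\end{pmatrix}.$$
The slope part of $b_1$ is therefore $(K/N)\{\beta+o(1)\}$. If $K\sqrt{n_1}/N\to t\in[0,\infty)$, then
$$\sqrt{n_1}(\hat\beta_1-\beta)\to_dN\big(t\beta,\ e^{-|\beta|^2/2}I_p\big).$$
If $K\sqrt{n_1}/N\to\infty$, then $(N/K)(\hat\beta_1-\beta)\to_p\beta$. In this family, the GMLE of class $1$ is efficient if and only if $K\sqrt{n_1}/N\to0$.

The same criterion holds for a bounded feature. Take $p=1$ and $X$ uniform on $[-\sqrt3,\sqrt3]$. Then $v_l(z)=x^2-1$ for $l\ge2$, and $E\{e^{\beta X}(X^2-1)\}=\operatorname{cov}(\cosh\beta X,X^2)>0$. Hence $|b_1|$ again has exact order $K/N$.

For a concrete instance, take $K=\lfloor N/\log^3N\rfloor$, $e^{\alpha_1}=1/\log N$, and $e^{\alpha_l}=N^{-1}\log^2N$ for $l\ge2$. Class $0$ dominates and every class size diverges. Yet the error of the GMLE of $\theta_1$ has exact order $(\log N)^{-3}$, while that of the PMLE is $O_p\{(N^{-1}\log N)^{1/2}\}$.

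### 3.2. Moderate Imbalance

Table 1 evaluates the reciprocals of the constants in Theorem 2.3.

*Table 1.* Worst-case efficiency of the PMLE over all $K$, $p$ and feature distributions, rounded down.

| Lower bound on $P(Y=0\mid X)$ | Single class | All linear combinations |
|---|---|---|
| 0.5 | 0.888 | 0.750 |
| 0.8 | 0.987 | 0.971 |
| 0.9 | 0.997 | 0.993 |

## 4. Concluding Remarks

The block-diagonal limit of the GMLE requires neither comparable class sizes nor a dominating class. What limits it is the number of observed classes relative to $N/\sqrt{n_k}$. Pairwise estimation avoids this limitation, and its variance penalty is of second order in the rarity.

Two questions remain. Theorems 2.1 and 2.2 keep the feature dimension fixed, and the threshold for growing $p$ is not determined here. Also, we have not decided whether $\eta>0$ is needed in Theorem 2.1(a) when the features are unbounded and (M) fails.

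## References

Begg, C. B. and Gray, R. (1984). Calculation of polychotomous logistic regression parameters using individualized regressions. *Biometrika*, 71, 11–18.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Fan, Y., Okar, Y. and Shi, X. (2024). Iterative distributed multinomial regression. arXiv:2412.01030, revised 2026.

Li, X., Huang, D. and Wang, H. (2025). Pairwise maximum likelihood for multi-class logistic regression model with multiple rare classes. *ICML*, PMLR 267.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Marshall, A. W. and Olkin, I. (1990). Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Mathematicae*, 40, 89–93.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1–32.

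Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 16, 356–366.

Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley–Terry model for paired comparisons. *Annals of Statistics*, 27, 1041–1060.

Tan, K. and Bellec, P. C. (2023). Multinomial logistic regression: asymptotic normality on null covariates in high-dimensions. arXiv:2305.17825.

Wang, H. (2020). Logistic regression for massive data with rare events. *ICML*; arXiv:2006.00683.

Watson, G. S. (1955). Serial correlation in regression analysis. I. *Biometrika*, 42, 327–341.

Wu, S., Zhou, J., Xu, K. and Wang, H. (2025). Class-distributed learning for multinomial logistic regression with high dimensional features and a large number of classes. *Journal of Computational and Graphical Statistics*.

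## A. Supplementary Material

### A.1. Preliminaries

Let $P_N$ denote the sample average. Positive constants $c,C$ depend only on $B$ and the law of $X$. The symbol $\Gamma$ denotes a function of the form $Ce^{C|z|}$. These may change from line to line. Under (C), $e^{-2B|x|}\le g_l\le e^{2B|x|}$. If $\varepsilon\le1$, then also $|g_l-e^{\beta_l^\top x}|\le\varepsilon\Gamma$.

**The scores.** For every integer $j\ge1$,
$$E|\{a_{il}-w_l(Z_i)\}Z_i|^j\le2E(w_l|Z|^j)\le C\pi_l\,j!.\tag{4}$$
Hence $E|\xi_l|\le C$ and $E|\xi_l|^2\le C/n_l$. Moreover,
$$\operatorname{cov}(\sqrt{n_j}\,\xi_j,\sqrt{n_l}\,\xi_l)=I(j=l)\Sigma_l-\sqrt{\pi_j\pi_l}\,E(g_jg_lZZ^\top).\tag{5}$$
For rare classes the last term vanishes in the limit, and the fourth-moment Lyapunov ratio is $O(1/n_l)$ by (4). This proves the joint normality claimed after (1).

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) and (4) give $P(|\xi_l|>x)\le C\exp\{-cn_l\min(x,x^2)\}$. A union bound and integration show that
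$$\text{(M) implies }E\max_l|\xi_l|^4\to0.\tag{6}$$

**The information operator.** Given a probability vector $\pi$ with positive entries and arrays $h=(h_l)$, $y=(y_l)$ of vectors in $\mathbb R^{p+1}$, write
$$\langle h,y\rangle=\sum_l\pi_lh_l^\top y_l,\quad\|h\|_1=\sum_l\pi_l|h_l|,\quad\|h\|_2^2=\langle h,h\rangle,\quad\|h\|_\infty=\max_l|h_l|.$$
Let $\mathcal H=\{h:\sum_l\pi_lh_l=0\}$. The next lemma is in the spirit of the approximate diagonal inverse of Simons and Yao (1999).

**Lemma A.1.** *Let $G_{jl}=G_{lj}$ be symmetric matrices with $cI\preceq G_{jl}\preceq CI$. Put $(Ah)_j=\sum_l\pi_lG_{jl}(h_j-h_l)$ and $D_j=\sum_l\pi_lG_{jl}$. Then $A$ is a bijection of $\mathcal H$, and*
$$(A^{-1}y)_j=D_j^{-1}y_j+\sum_l\pi_lM_{jl}y_l,\qquad y\in\mathcal H,$$
*for matrices $M_{jl}$ bounded in terms of $c,C,p$ only. In particular, $|(A^{-1}y)_j|\le C'(|y_j|+\|y\|_1)$.*

*Proof.* The operator $A$ is self-adjoint and takes values in $\mathcal H$. For $h\in\mathcal H$,
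$$\langle h,Ah\rangle=\tfrac12\sum_{j,l}\pi_j\pi_l(h_j-h_l)^\top G_{jl}(h_j-h_l)\ge c\|h\|_2^2.$$
Thus $h=A^{-1}y$ exists and $\|h\|_2\le\|y\|_2/c$. The $j$th equation reads
$$h_j=D_j^{-1}y_j+D_j^{-1}\sum_l\pi_lG_{jl}h_l,$$
so $\|A^{-1}y\|_\infty\le C'\|y\|_\infty$. Each coordinate of the last term has the form $\langle v,h\rangle$ with $\|v\|_\infty\le C'$. Since $h\in\mathcal H$, we may center $v$ so that $v\in\mathcal H$. Then $\langle v,h\rangle=\langle A^{-1}v,y\rangle$, and $\|A^{-1}v\|_\infty$ is bounded. ∎

**A Taylor expansion.** Put $u_l=z^\top h_l$, $\bar u=\sum_j\pi_jg_ju_j$ and $g_l^h=g_le^{u_l}/\sum_j\pi_jg_je^{u_j}$. For $\|h\|_\infty\le1$ and $0\le t\le1$ we have $g_l^{th}\le\Gamma$. Differentiating three times in $t$ gives
$$g_l^h-g_l=g_l(u_l-\bar u)+\frac{g_l}2\Big\{(u_l-\bar u)^2-\sum_j\pi_jg_j(u_j-\bar u)^2\Big\}+r_l.\tag{7}$$
The quadratic term is at most $\Gamma(|h_l|^2+\|h\|_2^2)$ in absolute value, and $|r_l|\le\Gamma\|h\|_\infty(|h_l|^2+\|h\|_2^2)$. Since $\sum_j\pi_jg_j=1$, the linear term equals $\sum_j\pi_jg_lg_j(u_l-u_j)$.

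### A.2. Proof of Theorem 2.1

We work on the event that $P_N(e^{-4B|X|}ZZ^\top)\succeq cI$ and that $P_N\Gamma\le C$ for the finitely many functions $\Gamma$ used below. This event depends only on the features, and its probability tends to one. Write $\rho=(K_*/N)^{1-\eta}$, and let $\hat w_l$ be the fitted probabilities.

Step 1 shows that the classes with large scores have little total mass. Step 2 localizes the remaining coefficients. Steps 3 and 4 prove (a) and (b).

STEP 1. Define $\xi_l'=P_N\{(\hat w_l-w_l)Z\}/\pi_l$. By (2),
$$|\xi_l'-\xi_l|\le1/n_l,\qquad\|\xi'-\xi\|_1\le2/N.$$
Let $Q=\sum_l\pi_l\min(|\xi_l'|,|\xi_l'|^2)$. The function $\min(x,x^2)$ is Lipschitz on $[0,\infty)$, and $K_*\ge1$. The moment bounds following (4) therefore give $EQ\le CK_*/N$.

Let $c_0\in(0,1)$ be a small constant, to be chosen in Step 2. Call class $l$ *good* if $|\xi_l'|\le c_0$, and let $\mathcal G$ be the set of good classes. Then
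$$\sum_{l\in\mathcal G}\pi_l|\xi_l'|^2\le Q,\qquad\sum_{l\notin\mathcal G}\pi_l(1+|\xi_l'|)\le2Q/c_0^2.$$

Put $\zeta=\sum_{l\notin\mathcal G}(\hat w_l+w_l)\in[0,2]$. The intercept coordinate of $\xi_l'$ shows that $P_N\hat w_l\le\pi_l(C+|\xi_l'|)$. Thus $P_N\zeta=O_p(K_*/N)$. For a fixed $\Gamma$ large enough for all uses below, Hölder's inequality yields
$$\Omega:=P_N(\Gamma\zeta)+\sum_{l\notin\mathcal G}\pi_l(1+|\xi_l'|)=O_p(\rho)=o_p(1).\tag{8}$$
If $X$ is bounded, (8) holds with $\eta=0$. Under (M), (6) shows that all classes are good with probability tending to one. Then $\Omega=0$, and again we may take $\eta=0$.

STEP 2. We condition the model on the good classes. By (8) we may assume $\pi(\mathcal G)\ge1/2$. For $l\in\mathcal G$, put
$$\bar\pi_l=\frac{\pi_l}{\pi(\mathcal G)},\qquad\bar g_l=\frac{e^{\beta_l^\top x}}{\sum_{j\in\mathcal G}\bar\pi_je^{\beta_j^\top x}}.$$
In this step the norms, the space $\mathcal H$ and the functions $\bar g_l^h$ are formed from $\bar\pi$ and $\bar g$. Expansion (7) applies to them unchanged.

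Let $h\in\mathcal H$ be the centered version of $(\hat\theta_l-\theta_l)_{l\in\mathcal G}$, where $\hat\theta_0=0$. Put $m=\sum_{l\in\mathcal G}w_l$ and $\hat m=\sum_{l\in\mathcal G}\hat w_l$. Then $w_l=m\bar\pi_l\bar g_l$ and $\hat w_l=\hat m\bar\pi_l\bar g_l^h$.

Holding $\hat m$ fixed, define $F:\mathcal H\to\mathcal H$ by
$$F_l(v)=P_N\{\hat m(\bar g_l^v-\bar g_l)Z\}.$$
The array $y=F(h)$ satisfies
$$y_l=\pi(\mathcal G)\xi_l'+P_N\{(m-\hat m)\bar g_lZ\},\qquad\text{so}\qquad|y_l|\le|\xi_l'|+\Omega.$$

The derivative of $F$ at $v$ has the form in Lemma A.1, with matrices $P_N(\hat m\bar g_j^v\bar g_l^vZZ^\top)$. Since $0\le1-\hat m\le\zeta$, (8) shows that at $v=0$ these matrices lie between $cI$ and $CI$ with probability tending to one. The constants do not depend on $c_0$. On that event the matrices are positive definite at every $v$. Hence $F$ is strictly monotone, and so injective, on $\mathcal H$.

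Let $\bar A$ be the derivative at zero, and consider the map
$$v\mapsto\bar A^{-1}\{y-F(v)+\bar Av\}.$$
By (7) and Lemma A.1, for $\|v\|_\infty\le1$ its value has maximum norm at most $C\|y\|_\infty+C\|v\|_\infty^2$. Also $\|y\|_\infty\le2c_0$ with probability tending to one. For small $c_0$, the map therefore sends the ball of radius $2C\|y\|_\infty\le1$ into itself. Brouwer's theorem gives a solution of $F(v)=y$ in this ball. By injectivity that solution is $h$. Thus $\|h\|_\infty\le Cc_0\le1$.

A second use of (7) and Lemma A.1 gives
$$|h_l|\le C(|y_l|+\|y\|_2+|h_l|^2+\|h\|_2^2).$$
For small $c_0$ the quadratic terms can be absorbed, first in the norm $\|\cdot\|_2$ and then coordinatewise. We obtain
$$\|h\|_2^2\le C(Q+\Omega^2)=O_p(\rho),\qquad|h_l|^2\le C(|\xi_l'|^2+Q+\Omega^2).\tag{9}$$

Under (M), this argument confines all points satisfying (2) to a bounded set with probability tending to one. An exact maximizer then exists.

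STEP 3. Set $h_l=0$ for $l\notin\mathcal G$, and return to the weights $\pi$. We still have $h\in\mathcal H$ and (9). Let $A$ be the operator of Lemma A.1 with
$$G_{jl}=P_N(g_jg_lZZ^\top),\qquad0\le j,l\le K.$$
It depends only on the features, and $D_l=P_N(g_lZZ^\top)$.

For good $l$ we have $\hat w_l/\pi_l=\hat mg_le^{u_l}/\sum_{j\in\mathcal G}w_je^{u_j}$. This denominator is at least $\Gamma^{-1}$, and it differs from that of $g_l^h$ by at most $\zeta$. Hence $|\hat w_l/\pi_l-g_l^h|\le\Gamma\zeta$.

Put $e=Ah-\xi\in\mathcal H$. By (7),
$$|e_l|\le|\xi_l'-\xi_l|+C(|h_l|^2+\|h\|_2^2+\Omega),\qquad l\in\mathcal G.\tag{10}$$
For the other classes, $|e_l|\le|\xi_l'-\xi_l|+|\xi_l'|+C$. It follows that
$$\|e\|_1\le C(N^{-1}+\|h\|_2^2+\Omega)=O_p(\rho).$$

Let $l\in\{0,k\}$. This class is good with probability tending to one, and (9)–(10) give $|e_l|=O_p(n_l^{-1}+\rho)$. By Lemma A.1,
$$h_l=D_l^{-1}\xi_l+\sum_j\pi_jM_{lj}\xi_j+O_p(n_l^{-1}+\rho).$$
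Given the features, the middle term is the centered average of the independent vectors $M_{l,Y_i}Z_i$. It is therefore $O_p(N^{-1/2})$. Also $D_l=\Sigma_l+O_p(N^{-1/2})$. Consequently,
$$h_l=\Sigma_l^{-1}\xi_l+O_p(N^{-1/2}+n_l^{-1}+\rho),\qquad l\in\{0,k\}.\tag{11}$$
Since $\hat\theta_k-\theta_k=h_k-h_0$ and $\xi_0=O_p(n_0^{-1/2})$, part (a) follows.

STEP 4. Assume (M) and $\varepsilon\to0$, and put $\Delta=n_k^{-1/2}+K/N$. Note that $N^{-1/2}=o(\Delta)$. We may assume that all classes are good. By (6), (9) and (11),
$$\|h\|_\infty=o_p(1),\qquad\|h\|_2^2=O_p(K/N),\qquad|h_0|^2+|h_k|^2=o_p(\Delta).$$

Now let $y\in\mathcal H$ be given by
$$y_l=-\tfrac12P_N\Big[g_lZ\Big\{(u_l-\bar u)^2-\sum_j\pi_jg_j(u_j-\bar u)^2\Big\}\Big].$$
By (7), $e_l=y_l+(\xi_l'-\xi_l)-P_N(r_lZ)$. Applying Lemma A.1 as in Step 3 gives
$$\hat\theta_k-\theta_k=\Sigma_k^{-1}\xi_k+d_k+o_p(\Delta),\qquad d_l=(A^{-1}y)_l-(A^{-1}y)_0.\tag{12}$$

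We next evaluate $d_k$. Since $A$ annihilates constant arrays,
$$D_jd_j=y_j+\sum_{l\ge1}\pi_lG_{jl}d_l.$$
Lemma A.1 and $\pi_0\ge1/2$ give $\|d\|_1\le C\|y\|_1$. Substituting the last display into itself, and using $\sum_{l\ge1}\pi_l\le\varepsilon$, we find
$$D_kd_k=y_k+\sum_{l\ge1}\pi_lG_{kl}D_l^{-1}y_l+O(\varepsilon\|y\|_1).$$

Because $h\in\mathcal H$, we have $\pi_0|h_0|\le\sum_{l\ge1}\pi_l|h_l|\le\sqrt\varepsilon\|h\|_2$. Thus $|\bar u|+|u_0|\le\Gamma\sqrt\varepsilon\|h\|_2$, and
$$y_l=\tfrac12P_N\Big\{g_lZ\Big(\sum_{j\ge1}\pi_jg_ju_j^2-u_l^2\Big)\Big\}+O(\sqrt\varepsilon)(|h_l|^2+\|h\|_2^2).$$
Combining the last two displays gives
$$D_kd_k=\tfrac12\sum_{l\ge1}\pi_l\hat T_l(h_l)+o_p(\Delta),\tag{13}$$
where
$$\hat T_l(v)=P_N\{g_kg_l(Z^\top v)^2Z\}-G_{kl}D_l^{-1}P_N\{g_l(Z^\top v)^2Z\}.$$

Let $T_l$ be the same quadratic map with every sample average replaced by its expectation. Its coefficients are uniformly bounded. Recall that $|g_l-e^{\beta_l^\top x}|\le\varepsilon\Gamma$. The uniform law of large numbers over a compact set of slopes then shows that $D_l-\Sigma_l$ and the coefficients of $\hat T_l-T_l$ are $o_p(1)$, uniformly in $l$.

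By Lemma A.1, $|h_l-D_l^{-1}\xi_l|\le C(\|\xi\|_1+|e_l|+\|e\|_1)$. By (10),
$$\|e\|_2^2\le C\sum_l\pi_ln_l^{-2}+C\|h\|_\infty^2\|h\|_2^2=o_p(K/N).$$
Since $\|\xi\|_2^2=O_p(K/N)$ and $\varepsilon\to0$, it follows that $\sum_{l\ge1}\pi_l|h_l-\Sigma_l^{-1}\xi_l|^2=o_p(K/N)$. By the Cauchy–Schwarz inequality, the right side of (13) is therefore $J+o_p(\Delta)$, where
$$J=\tfrac12\sum_{l\ge1}\pi_lT_l(\Sigma_l^{-1}\xi_l).$$

By (5), $\pi_lE(\Sigma_l^{-1}\xi_l\xi_l^\top\Sigma_l^{-1})=N^{-1}\{\Sigma_l^{-1}+O(\varepsilon)\}$. Hence
$$EJ=\Sigma_kb_k+O(\varepsilon K/N).$$

To bound the fluctuation of $J$, replace observation $i$ by an independent copy, and mark the resulting quantities by a superscript $(i)$. Then $\|\xi-\xi^{(i)}\|_1\le2(|Z_i|+|Z_i^{(i)}|)/N$, so
$$|J-J^{(i)}|\le CN^{-1}(|Z_i|+|Z_i^{(i)}|)(\|\xi\|_\infty+\|\xi^{(i)}\|_\infty).$$
The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), the Cauchy–Schwarz inequality and (6) give
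$$E|J-EJ|^2\le\tfrac12\sum_iE|J-J^{(i)}|^2=o(1/N).$$
Since $b_k=O(K/N)$, we conclude that $d_k=b_k+o_p(\Delta)$. With (12), this proves (b). ∎

### A.3. Proof of Theorem 2.2

Put $\nu=e^{\alpha_k}/\tau\to0$, $q(z)=e^{z^\top\theta_k}/(\tau+e^{z^\top\theta_k})$ and $I_i=a_{ik}+a_{i0}\delta_i$. Then
$$q\le\nu\Gamma,\qquad E\{I_iq(Z_i)\mid Z_i\}=w_k(Z_i).$$

Divide (3) by $n_k$. Its gradient at $\theta_k$ is
$$\xi_k+n_k^{-1}\sum_i\{w_k(Z_i)-I_iq(Z_i)\}Z_i.$$
The second term is centered, with second moment at most $Nn_k^{-2}E(w_kq|Z|^2)\le C\nu/n_k$.

The negative Hessian at $\theta_k$ is $n_k^{-1}\sum_iI_iq(Z_i)\{1-q(Z_i)\}Z_iZ_i^\top$. It has mean $\Sigma_k+O(\nu)$ and entrywise variance $O(\nu/n_k)$. On the unit ball about $\theta_k$, the third derivatives are bounded by $n_k^{-1}\sum_iI_iq(Z_i)e^{|Z_i|}|Z_i|^3$, which has bounded mean.

The negative Hessian is therefore $\Sigma_k+o_p(1)$ uniformly on the ball of radius $n_k^{-1/4}$ about $\theta_k$. The gradient at the center is $O_p(n_k^{-1/2})$. With probability tending to one, the objective is thus smaller on the whole boundary than at the center. Concavity places its unique maximizer inside the ball. Expanding the score equation gives (1). ∎

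### A.4. Proof of Theorem 2.3

STEP 1. We first obtain pointwise eigenvalue bounds. Let $\sqrt q=(\sqrt{q_1},\dots,\sqrt{q_K})^\top$ and
$$R(z)=\operatorname{diag}(1-q_k)+\sqrt q\sqrt q^{\,\top}.$$
Using $\mathcal I(z)^{-1}=\operatorname{diag}(1/w_k)+\mathbf 1\mathbf 1^\top/w_0$, one checks that
$$V(z)=H(z)^{1/2}R(z)H(z)^{1/2},\qquad\mathcal I(z)=H(z)^{1/2}R(z)^{-1}H(z)^{1/2}.\tag{14}$$

Write $o_k=w_k/w_0$, and suppose $\sum_ko_k\le s$. We claim that the eigenvalues of $R(z)$ lie between
$$\lambda_-=\frac1{1+s/2}\qquad\text{and}\qquad\lambda_+=\frac{1+s}{1+s/K}.\tag{15}$$
For $f\ne0$, put $y_k=f_k/\sqrt{1+o_k}$ and $t_k=\sqrt{o_k}\,y_k$. Scale $f$ so that $\sum_k|t_k|=1$. The Cauchy–Schwarz inequality gives $|y|^2\ge1/s$. With $t=\sum_kt_k\in[-1,1]$,
$$\frac{f^\top R(z)f}{|f|^2}=\frac{|y|^2+t^2}{|y|^2+\sum_kt_k^2}.$$
Since $\sum_kt_k^2\ge1/K$, this ratio is at most $(|y|^2+1)/(|y|^2+1/K)\le\lambda_+$.

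The positive and negative parts of $(t_k)$ have totals $(1\pm t)/2$, so $\sum_kt_k^2\le(1+t^2)/2$. The ratio is therefore at least $|y|^2/(|y|^2+1/2)\ge\lambda_-$. This proves (15). Note that $\kappa=\lambda_+/\lambda_-$.

STEP 2. We prove the three upper bounds.

By (15), $R+\lambda_+\lambda_-R^{-1}\preceq(\lambda_++\lambda_-)I$. Then (14) gives $V+\lambda_+\lambda_-\mathcal I\preceq(\lambda_++\lambda_-)H$, and so
$$V_{\rm P}\preceq(\lambda_++\lambda_-)H^{-1}-\lambda_+\lambda_-H^{-1}\mathcal IH^{-1}\preceq\frac{(\lambda_++\lambda_-)^2}{4\lambda_+\lambda_-}\,\mathcal I^{-1}.$$
The last step follows from
$$(a\mathcal I^{-1}-H^{-1})\,\mathcal I\,(a\mathcal I^{-1}-H^{-1})\succeq0\tag{16}$$
with $a=(\lambda_++\lambda_-)/(2\lambda_+\lambda_-)$. This is the upper bound in (a).

For (b), the $k$th diagonal block of $V_{\rm P}$ is $H_{kk}^{-1}$, and that of $V_{\rm G}$ is at least $\mathcal I_{kk}^{-1}$. Pointwise,
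$$\frac{w_k(1-w_k)}{w_0q_k}=\frac{(1-w_k)(w_0+w_k)}{w_0}\le\frac{(1+w_0)^2}{4w_0}\le1+\frac{s^2}{4(1+s)},\tag{17}$$
because $w_0\ge1/(1+s)$. This gives the upper bound in (b).

For (c), taking $a=1$ in (16) gives
$$V_{\rm P}-V_{\rm G}\preceq H^{-1}(V+\mathcal I-2H)H^{-1}.$$
Apply (15) at each $z$ with $s(z)=\varepsilon e^{B|x|}$. The eigenvalues of $R(z)$ lie in $[1/\{1+s(z)\},1+s(z)]$, so $R+R^{-1}-2I\preceq s(z)^2I$. For $\varepsilon\le1$, both $w_k$ and $w_0q_k$ lie between $\Gamma^{-1}e^{\alpha_k}$ and $\Gamma e^{\alpha_k}$. Therefore
$$V+\mathcal I-2H\preceq C\varepsilon^2H,\qquad\mathcal I\preceq\operatorname{diag}\{E(w_kZZ^\top)\}\preceq CH.$$
These inequalities give $V_{\rm P}-V_{\rm G}\preceq C\varepsilon^2H^{-1}\preceq C\varepsilon^2V_{\rm G}$.

STEP 3. We construct a family of models for the lower bounds. Let $T$ be uniform on a finite set of strata, and let $U$ be an independent symmetric sign. As features, take the indicators of all strata but one, together with $U\varphi(T)$ for a vector-valued function $\varphi$. Give $U\varphi(T)$ true coefficient zero in every class.

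The intercepts and indicators can produce arbitrary positive odds $o_k(T)$. Since $EU=0$, the coefficients of $U\varphi(T)$ form a separate block in each of $\mathcal I$, $H$ and $V$. We may thus compute their covariances by replacing $Z$ with $\varphi(T)$.

Below we also allow zero odds, for which (14) holds by continuity. The matrices $H$ and $\mathcal I$ in our constructions are nonsingular, so the variance ratios are continuous in the odds. Replacing $o_k$ by $(1-t)o_k+ts/K$ and letting $t\downarrow0$ shows that each ratio is a limit of ratios from $\mathcal M(K,s)$.

We also use the following elementary fact. If $P_0,P_1\succeq0$ and $P_0+P_1\succ0$, then as $L\to\infty$,
$$c^\top(P_0+L^2P_1)^{-1}c\ \longrightarrow\ \max_{v\in\ker P_1}(2c^\top v-v^\top P_0v).\tag{18}$$
Indeed, the left side is the maximum over all $v$ of $2c^\top v-v^\top(P_0+L^2P_1)v$. The maximizers are bounded, and their limit points lie in $\ker P_1$.

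STEP 4. For (a), take $\varphi(T)\in\mathbb R^K$, let $\mathbf e_j$ be the standard basis vectors, and read indices cyclically. Use the following $2K+1$ strata.

- At $\mathsf A$, let $\varphi=\mathbf 1$, and let all odds equal $s/K$.
- At $\mathsf B_j$, let $\varphi=b(\mathbf e_j-\mathbf e_{j+1})$ and $o_j=o_{j+1}=s/2$, with the other odds zero.
- At $\mathsf C_j$, let $\varphi=L\mathbf e_j$ and $o_j=0$, with the other odds equal to $s/K$.

The strata $\mathsf C_j$ contribute $L^2P_1$ to $\mathcal I$. The kernel of $P_1$ consists of the coefficient arrays in which class $k$ uses only feature $k$. The contribution of $\mathsf A$ is positive definite on this kernel. Hence $\mathcal I$ is nonsingular, and so is $H$ by (14)–(15).

Let $\gamma$ be the array with $k$th block $\mathbf e_k$, and put $c=H\gamma$. Define $f_k(T)=\sqrt{w_0q_k}\,\varphi_k(T)$. Since $f$ vanishes at every $\mathsf C_j$, the vector $c$ does not depend on $L$. By (14),
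$$\gamma^\top H\gamma=E|f|^2,\qquad c^\top V_{\rm P}c=E(f^\top Rf),\qquad\gamma^\top\mathcal I\gamma=E(f^\top R^{-1}f).$$
At $\mathsf A$, the vector $f$ is an eigenvector of $R$ with eigenvalue $\lambda_+$. At each $\mathsf B_j$, it is an eigenvector with eigenvalue $\lambda_-$. Choose $b>0$ so that $\mathsf A$ contributes exactly half of $E|f|^2$.

On $\ker P_1$, the objective in (18) is concave and invariant under cyclic shifts of the classes and features. It is therefore maximized at a multiple of $\gamma$. Thus $c^\top V_{\rm G}c\to(\gamma^\top H\gamma)^2/\gamma^\top\mathcal I\gamma$ as $L\to\infty$, and
$$\frac{c^\top V_{\rm P}c}{c^\top V_{\rm G}c}\ \longrightarrow\ \frac{\lambda_++\lambda_-}2\cdot\frac{\lambda_+^{-1}+\lambda_-^{-1}}2=\frac{(1+\kappa)^2}{4\kappa}.$$

For (b), take a scalar $\varphi$ and two strata. In the first, $\varphi=1$ and $o_1=o_2=s/2$, with the other odds zero. In the second, $\varphi=L$ and $o_1=0$, with the other odds equal to $s/K$. Only the first stratum contributes to $H_{11}$ and $\mathcal I_{11}$, and there (17) holds with equality for $k=1$. By (18), $(V_{\rm G})_{11}\to1/\mathcal I_{11}$, while $(V_{\rm P})_{11}=1/H_{11}$. Their ratio $(V_{\rm P})_{11}/(V_{\rm G})_{11}$ tends to $1+s^2/\{4(1+s)\}$. ∎
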